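# Best Lyapunov exponents of band-limited phase response curves under sparse common Poisson impulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how negative the Lyapunov exponent of uncoupled phase oscillators can be when they share sparse Poisson impulses of rate $\lambda$. Prescribing the squared norms of the phase response curve and of its second derivative leaves the exponent unbounded below once they exceed explicit values. We therefore optimize over curves with $n$ Fourier harmonics and squared amplitude at most $B\le 1/12$. For impulses of one intensity, the best exponent has order $-\lambda\min(n^2B,n\sqrt B)$. As $n\to\infty$, we find the best exponent of single-peaked curves in closed form, and show that their optimal shape is a sawtooth of slope $-1$ on a fraction $(12B)^{1/3}$ of the cycle. This shape is asymptotically optimal among all curves if and only if $B\ge B_0=0.02058\ldots$. Below $B_0$, a second tooth improves it. For $B\ge B_0$ we also find the asymptotic optimum for equally likely impulses with opposite responses.

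## I. INTRODUCTION

Oscillators that do not interact can fall into step when they receive the same random input [1–3]. The usual measure of this effect is the Lyapunov exponent of small phase differences. It is determined by the phase response curve (PRC), so one can ask which PRC makes it most negative.

For weak Gaussian noise, Abouzeid and Ermentrout [4] found a nearly sinusoidal answer. Hata, Arai, Galán and Nakao [5] treated sparse Poisson impulses of finite strength. They constrained the squared amplitude $B$ of the PRC and the squared norm of its second derivative. Solving the Euler–Lagrange equation numerically for curves that oscillate once per cycle, they obtained a family running from a sinusoid to a sawtooth. Later studies optimized the input instead of the oscillator [6,7]. We know of no earlier global minimum of the nonlinear exponent of Ref. [5] under an amplitude constraint.

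How far can the curves of Ref. [5] be improved? At the amplitudes of their worked examples, we show that the same two constraints permit arbitrarily negative exponents. A finite answer needs a stronger notion of smoothness. We limit the number $n$ of Fourier harmonics, as is done when PRCs are estimated from data [8].

Our main result concerns impulses of one intensity. For fixed $B\le1/12$ and $n\to\infty$, the best single-peaked PRC has exponent

$$
-n\lambda\big[(1+\alpha)\ln(1+\alpha)+(1-\alpha)\ln(1-\alpha)+o(1)\big],\qquad \alpha=\sin\!\Big(\frac{\pi}{2}(12B)^{1/3}\Big).
$$

It resets one arc of the cycle completely and leaves the rest untouched. We prove that no other PRC does better at leading order exactly when $B\ge B_0=0.02058\ldots$. No symmetry or preservation of phase order is assumed of the competitors.

The exponent is a logarithmic Mahler measure, and we study it through the potential of the zeros of a polynomial. This method is standard [9]; it also underlies the sharp Erdős–Turán inequality of Shu and Wang [10]. The bracket above appears in the work of Lachance, Saff and Varga [11] on how large a polynomial with a multiple zero must be. Our examples use that mechanism and known approximation theorems [12–14]. The main new step is an inequality in the opposite direction, valid for arbitrary zeros (Lemma 2).

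Section II introduces the model and gives the order of the optimum for every $n$. Section III proves the sharp results, and Sec. IV discusses them. The Appendix contains the potential-theoretic estimates and the constructions.

## II. SYNCHRONIZATION BY SPARSE COMMON IMPULSES

### A. Phase model and Lyapunov exponent

Each oscillator has a phase $\theta\in\mathbb R/\mathbb Z$ that advances with frequency $\omega$. Common impulses arrive at Poisson rate $\lambda$ and have independent intensities $c$. An impulse moves $\theta$ to $\theta+G(\theta,c)$, where the PRC $G$ is real and periodic in $\theta$. To leading order in $\lambda/\omega$, the Lyapunov exponent is [2,3,5]

$$
\Lambda=\lambda\Big\langle\int_0^1\ln|1+G'(\theta,c)|\,d\theta\Big\rangle_c . \tag{1}
$$

All our results concern this functional. As in Ref. [5], we distinguish excitatory impulses of a single intensity from equally likely excitatory and inhibitory impulses with responses $\pm G$. Their exponents are

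$$
\Lambda_1[G]=\lambda\int_0^1\ln|1+G'|\,d\theta,\qquad
\Lambda_2[G]=\frac{\lambda}{2}\int_0^1\ln|1-G'^2|\,d\theta .
$$

We write $\|G\|^2=\int_0^1G^2d\theta$. A PRC is *order-preserving* if $G'\ge-1$. It is *single-peaked* if it has exactly one local maximum and one local minimum per cycle.

### B. Constraint on the second derivative

**Proposition 1.** *Let $B>1/210$ and $C>12$. Both $\Lambda_1$ and $\Lambda_2$ are unbounded below on the $C^\infty$ PRCs with $|G'|<1$, $\|G\|^2=B$ and $\|G''\|^2=C$.*

*Proof.* Extend $G_0=-\theta(1-\theta)(1-2\theta)$ periodically from $[0,1]$. Then $1+G_0'=6\theta(1-\theta)$, $\|G_0\|^2=1/210$ and $\|G_0''\|^2=12$. Compress $1+G_0'$ into a slightly shorter interval, keeping its integral, and mollify it. This gives a smooth $G_1$ with $\|G_1\|^2<B$, $\|G_1''\|^2<C$ and $-1\le G_1'\le2/3$, such that $G_1'=-1$ on an arc.

Take $(1-\delta)G_1$ and add a rapid ripple of very small slope, supported where $|G_1'|<2/3$, to raise $\|G''\|^2$ to $C$. Then add a constant to raise $\|G\|^2$ to $B$. Both integrands are at most $\ln2$ everywhere and at most $\ln(2\delta)$ on the fixed arc. Let $\delta\to0$. ∎

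A PRC of zero mean has $C\ge(2\pi)^4B$. The proposition therefore applies to the constraints of every zero-mean curve with $B>12/(2\pi)^4\approx0.0077$. This includes the examples $B=0.045$ and $B=0.017$ of Ref. [5].

### C. Band-limited response curves

Let $\mathcal P(n,B)$ be the set of real trigonometric polynomials of period one and degree at most $n$ with $\|G\|^2\le B$. Put

$$
\Lambda_i^*(n,B)=\inf_{G\in\mathcal P(n,B)}\Lambda_i[G].
$$

Requiring $\|G\|^2=B$ gives the same value, since adding a constant does not change the exponent.

Without the amplitude constraint, the answer for $\Lambda_1$ is classical. Mahler's coefficient inequality [15], applied to the constant term of $1+G'$, gives

$$
\Lambda_1[G]\ge-\lambda\ln\binom{2n}{n},\quad\text{with equality for }\ 1+G'=(2\cos\pi\theta)^{2n}\Big/\binom{2n}{n}. \tag{2}
$$

The Fourier coefficients of this $1+G'$ are at most one, so the corresponding zero-mean $G$ has $\|G\|^2\le 2\sum_{j\ge1}(2\pi j)^{-2}=1/12$. Hence only $B\le1/12$ needs to be considered.

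**Theorem 1.** *There is an absolute constant $K$ such that, for all $n\ge1$ and $0<B\le1/12$,*

$$
K^{-1}\min(n^2B,n\sqrt B)\le-\Lambda_1^*(n,B)/\lambda\le K\min(n^2B,n\sqrt B).
$$

*The upper bound also holds for $-\Lambda/\lambda$ in Eq. (1), for every intensity distribution and every family $G(\cdot,c)$ of degree at most $n$ with $\langle\|G(\cdot,c)\|^2\rangle_c\le B$.*

The proof is in Appendix D. The order $n^2B$ is that of the linear Gaussian approximation, which thus ceases to give the right order when $n^2B$ is large. We now turn to that nonlinear regime.

## III. OPTIMAL BAND-LIMITED RESPONSE CURVES

### A. Potential of the zeros

A *potential* is a function

$$
U(\theta)=\int\ln|2\sin\pi(\theta-\phi)|\,d\mu(\phi),
$$

where $\mu$ is a probability measure on the circle. It is upper semicontinuous and has zero mean. Its *height* is $m=\max U\le\ln2$. Its *gaps* are the components of the open set $\{U<m\}$. We denote their lengths by $w_1\ge w_2\ge\cdots$, with $w_1=0$ if there are none.

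**Lemma 1.** *Let $F_n$ be real trigonometric polynomials of degree at most $n$, with $\ln\max|F_n|=o(n)$ along a sequence $n\to\infty$. There are a subsequence and a potential $U$ of height $m$ such that*

$$
-\frac1{2n}\ln|F_n|\to m-U\quad\text{in }L^1,
$$

*and $F_n\to0$ uniformly on compact subsets of the gaps.*

For $0\le w<1$, define $\alpha$, $p$ and $h$ by $\alpha=\tanh p=\sin(\pi w/2)$ and

$$
h(w)=p\tanh p-\ln\cosh p=\tfrac12\big[(1+\alpha)\ln(1+\alpha)+(1-\alpha)\ln(1-\alpha)\big].
$$

By continuity $h(1)=\ln2$. Since $dp/dw=(\pi/2)\cosh p$,

$$
h'(w)=\frac{\pi p}{2\cosh p},\qquad h''(w)=\frac{\pi^2}{4}(1-p\tanh p). \tag{3}
$$

Thus $h$ is strictly increasing. It is strictly convex up to its only inflection point $w_0$, where $p\tanh p=1$. Numerically,

$$
w_0\approx0.6274,\qquad h(w_0)\approx0.4066,\qquad B_0:=w_0^3/12=0.02058\ldots
$$

**Lemma 2.** *Every potential has the following properties.*

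(i) *Each gap $I$ satisfies $\int_I(m-U)\,d\theta\le h(|I|)$. Hence $m\le\sum_jh(w_j)$.*

(ii) *If $w_1\ge w_0$, then $m\le h(w_1)$. If $w_1<w_0$, then $m<h(w_0)$.*

(iii) *If $w_1\le1/2$, then $m\le\frac12\ln2$.*

The next lemma provides PRCs with one or two teeth, of widths $w$ and $w'$.

**Lemma 3.** *Let $w>0$, $w'\ge0$, $w+w'<1$ and $w^3+w'^3<12B$. For large $n$ there are order-preserving $G_n\in\mathcal P(n,B)$ with*

$$
-\Lambda_1[G_n]\ge2n\lambda\,[H(w,w')-o(1)].
$$

*They can be taken single-peaked if $w'=0$. The function $H$, given in Eq. (12), satisfies*

$$
H(w,w')=h(w)+\tfrac12h''(w)\,w'^2+O(w'^4)\qquad(w'\to0), \tag{4}
$$

*locally uniformly in $w\in(0,1)$.*

The three lemmas are proved in Appendices A–C.

### B. Excitatory impulses

Define the truncated sawtooth on $[-1/2,1/2)$ by

$$
T_w(\theta)=\begin{cases}-\theta,&|\theta|<w/2,\\ 0,&\text{otherwise.}\end{cases}
$$

Its squared amplitude is $w^3/12$.

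**Theorem 2.** *Fix $0<B\le1/12$, put $w=(12B)^{1/3}$, and let $n\to\infty$.*

(a) *The infimum of $\Lambda_1$ over the single-peaked PRCs in $\mathcal P(n,B)$ is $-2n\lambda[h(w)+o(1)]$.*

(b) *If $B\ge B_0$, then $\Lambda_1^*(n,B)=-2n\lambda[h(w)+o(1)]$.*

(c) *If $B<B_0$, then $\liminf\,[-\Lambda_1^*(n,B)/(2n\lambda)]>h(w)$.*

(d) *Every sequence that is optimal at leading order in* (a) *or* (b) *converges in $L^2$ to $T_w$ after suitable shifts of phase.*

*Order-preserving PRCs suffice to attain* (a) *and* (b) *and to give the improvement in* (c).

*Proof.* We first bound the exponent of an arbitrary sequence $G_n\in\mathcal P(n,B)$. The function $F_n=1+G_n'$ has mean one, and its Fourier series gives

$$1\le\max|F_n|=O(n^{3/2}).$$

By Lemma 1, every subsequence has a further subsequence on which $-\Lambda_1[G_n]/(2n\lambda)$ tends to the height $m$ of a potential. On its gaps, $G_n'\to-1$ locally uniformly.

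A function of slope $-1$ on an arc of length $\ell$ has squared integral at least $\ell^3/12$ there. Exhausting the gaps by compact arcs, we obtain

$$
\sum_jw_j^3\le12B=w^3. \tag{5}
$$

If $w\ge w_0$, Eq. (5) and Lemma 2(ii) give $m\le h(w)$. Equality requires $w_1=w$.

Now let $w<w_0$ and let the $G_n$ be single-peaked. Let $A$ be a finite union of compact arcs inside the gaps, and let $0<\epsilon<1$. For large $n$ we have $|G_n'+1|\le\epsilon$ on $A$. Then $A$ lies in the only descending branch of $G_n$, on which $G_n$ is injective. A change of variables gives

$$
B\ge\frac1{1+\epsilon}\int_{G_n(A)}y^2\,dy\ge\frac{(1-\epsilon)^3}{1+\epsilon}\,\frac{|A|^3}{12}.
$$

Hence $\sum_jw_j\le w$. The ratio $h(t)/t$ is strictly increasing on $(0,w_0]$, so Lemma 2(i) yields

$$
m\le\sum_jh(w_j)\le\frac{h(w)}{w}\sum_jw_j\le h(w).
$$

Again, equality requires $w_1=w$.

These bounds are attained: apply Lemma 3 with $w'=0$ and with widths increasing to $w$. This proves (a) and (b).

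For (c), we have $h''(w)>0$. Apply Lemma 3 with the widths $w-\epsilon^3/w^2$ and $\epsilon$. For small $\epsilon>0$ their cubes sum to $w^3-2\epsilon^3+O(\epsilon^6)<12B$. By Eq. (4), the value of $H$ is

$$h(w)+\tfrac12h''(w)\epsilon^2+O(\epsilon^3)>h(w).$$

For (d), the equality conditions show that every limiting potential of an optimal sequence has a gap of length $w$. Center it at zero and fix $t<w$. On $[-t/2,t/2]$, the function $G_n+\theta$ differs uniformly by $o(1)$ from a constant. Since $T_t$ is odd, $\int G_nT_t\to t^3/12$. Therefore

$$
\|G_n-T_t\|^2\le B-t^3/12+o(1).
$$

Letting $t\uparrow w$ gives convergence along the subsequence. Every subsequence has such a further subsequence, which proves (d). ∎

At $B=0.045$, the amplitude of the excitatory example in Ref. [5], the optimal tooth covers 81% of the cycle and $\Lambda_1^*/(n\lambda)\to-1.18\ldots$.

The formula is close already for small $n$. For $n=2,3$, the curves in Eq. (2) are exactly optimal at their own amplitudes $B\approx0.0229,\ 0.0297$. They give $-\Lambda_1/\lambda\approx1.79,\ 3.00$, while $2nh(w)\approx1.72,\ 2.94$.

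For small $B$, the restriction to one peak costs an unbounded factor. Equation (3) gives $h(t)\le\pi^2t^2/8$. By Eq. (5) and the Cauchy–Schwarz inequality, $\sum w_j^2\le\sqrt{12B}$. On the other hand, replacing $G$ by $G(k\theta)/k$ preserves the exponent, multiplies the degree by $k$ and divides $\|G\|^2$ by $k^2$. Thus, for every positive integer $k$ with $12k^2B\le1$,

$$
\frac2k\,h\big((12k^2B)^{1/3}\big)\le\liminf_{n\to\infty}\frac{-\Lambda_1^*}{n\lambda}\le\limsup_{n\to\infty}\frac{-\Lambda_1^*}{n\lambda}\le\frac{\pi^2}{4}\sqrt{12B}.
$$

Choose $k$ so that $12k^2B\to8/27$ as $B\to0$. For small $B$, both limits then lie between $5.69\sqrt B$ and $8.55\sqrt B$. Single-peaked curves reach only order $B^{2/3}$.

### C. Excitatory and inhibitory impulses

For impulses of both signs, the family in Ref. [5] tends to a double sawtooth. This is the triangular wave of period one with slopes $\pm1$, and its squared amplitude is $1/48>B_0$.

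**Theorem 3.** *Fix $B_0\le B\le1/12$ and put $w=(12B)^{1/3}$. As $n\to\infty$,*

$$\Lambda_2^*(n,B)=-n\lambda[h(w)+o(1)].$$

*If PRCs $G_n$ of degree at most $n$ converge in $L^2$ to the double sawtooth, then $\Lambda_2[G_n]\ge-n\lambda[\frac12\ln2+o(1)]$.*

*Proof.* An order-preserving PRC has $\int|1-G'|\le3$. By Jensen's inequality,

$$\Lambda_2\le\tfrac12\Lambda_1+\tfrac\lambda2\ln3,$$

so the curves of Theorem 2 attain the stated value.

Conversely, suppose that $\|G_n\|$ is bounded and that $-\Lambda_2[G_n]/(n\lambda)\to D\in(0,\infty]$ along a subsequence. Eventually $\max|G_n''|\ge1$, since otherwise $|G_n'|\le1/2$. Also $\max|G_n''|=O(n^{5/2})$. We may therefore apply Lemma 1 to $G_n''$.

On each resulting gap $G_n''\to0$ locally uniformly, and the bound on $\|G_n\|$ keeps the slope bounded. After a diagonal extraction, $G_n'$ tends locally uniformly to a constant on each gap. Call the gap *resetting* if this constant is $\pm1$.

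Any nonzero trigonometric polynomial $F$ of degree at most $n$ satisfies

$$|F'/F|\le2\pi n+2\pi\sum_j|e^{2\pi i\theta}-z_j|^{-1},$$

with at most $2n$ roots $z_j$. Hence $\int|F'/F|^{1/2}=O(n)$. Apply this to $1\pm G_n'$ and use partial fractions and Jensen's inequality. The result is

$$
\int_0^1\ln_+\left|\frac{G_n''}{1-G_n'^2}\right|d\theta=O(\ln n).
$$

So, on any set, the integral of $-\ln|1-G_n'^2|$ exceeds that of $-\ln|G_n''|$ by at most $O(\ln n)$. On a compact subset of the non-resetting gaps it is $O(1)$. Exhausting those gaps gives

$$
D\le\sum_{I\ \mathrm{resetting}}\int_I(m-U)\,d\theta\le m. \tag{6}
$$

Let $\|G_n\|^2\le B$. As in Eq. (5), a resetting gap has length at most $w$. If $w_1\le w$, then Eq. (6) and Lemma 2(ii) give $D\le h(w)$. If $w_1>w$, the longest gap is not resetting, so the resetting gaps have total length less than $1-w<w_0$. Lemma 2(i) and convexity then give $D\le h(1-w)<h(w)$.

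Finally, an $L^2$ limit of the $G_n$ is affine on every gap. For the double sawtooth this forces $w_1\le1/2$, and Lemma 2(iii) gives $D\le\frac12\ln2$. ∎

At $B=1/48$ we have $h(w)\approx0.409$, against $\frac12\ln2\approx0.347$. A single tooth thus beats the double sawtooth by 18% at equal amplitude. The improved curves have $G'>1$ on short arcs, so their inhibitory impulses do not preserve phase order, unlike those of Ref. [5].

## IV. DISCUSSION

The exponent rewards slopes that are extremely close to $-1$. A bound on the second derivative still allows this slope to be exact on an arc. With $n$ harmonics it can only be approached, with an error exponentially small in $n$, and $2h(w)$ is the best total rate that one tooth can achieve.

Theorem 2 confirms the sawtooth of Ref. [5] at $B=1/12$, but the optimal curves reach it by a different route. At high bandwidth their descending slope stays at $-1$, and extra amplitude is spent on widening the resetting arc. The assumption of one oscillation per cycle loses nothing at leading order for $B\ge B_0$, about three quarters of the amplitude range. Below $B_0$, a small second tooth of width $\epsilon$ gains order $\epsilon^2$ and costs only order $\epsilon^3$.

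We have not determined the exact unrestricted optimum below $B_0$, or the best constants in Theorem 1. Our limit takes the impulses to be sparse before $n$ grows, so corrections at finite $\lambda/\omega$ need a separate analysis. The exponent also describes only small phase differences, and does not by itself give the time to synchronize from distant phases.

## APPENDIX

### A. Limits of the potentials

We prove Lemma 1. Let $F\ne0$ be a real trigonometric polynomial of degree $d\le n$. With $z=e^{2\pi i\theta}$, the polynomial $z^dF$ has $2d$ nonzero roots $z_j$.

On the circle, $\ln|z-z_j|-\ln_+|z_j|$ is a potential. Its measure is the Poisson measure of whichever of $z_j$ and $1/\bar z_j$ lies in the disk, or a point mass if $|z_j|=1$. Add $2(n-d)$ copies of the uniform measure, whose potential vanishes, and average. We obtain a potential $U_F$ with

$$
\ln|F|=\int_0^1\ln|F|\,d\theta+2nU_F. \tag{7}
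$$

Let $\Pi_r$ be the periodization of $r/[\pi(\theta^2+r^2)]$. With $\rho=e^{-2\pi r}$, convolution with $\Pi_r$ sends $\ln|1-z|$ to $\ln|1-\rho z|$. Since $|1-\rho z|^2\ge\rho|1-z|^2$, every potential satisfies

$$
U\le\Pi_r*U+\pi r. \tag{8}
$$

In particular, its maximum equals its essential supremum.

Choose a subsequence on which the measures of $U_n=U_{F_n}$ converge weakly, and let $U$ be the potential of the limit. The $k$th Fourier coefficient of a potential is $-\hat\mu(k)/(2|k|)$ for $k\neq0$. Hence $U_n\to U$ in $L^2$, and $\liminf\max U_n\ge m$.

Replacing the kernel by $\frac12\ln(4\sin^2\pi\theta+\epsilon)$ gives continuous majorants $U_n^\epsilon$. These converge uniformly to $U^\epsilon$, which decreases to $U$ as $\epsilon\downarrow0$. Thus $\limsup\max_AU_n\le\max_AU$ for every compact $A$, and in particular $\max U_n\to m$.

By Eq. (7), $(2n)^{-1}\ln|F_n|=U_n-\max U_n+o(1)$. Both assertions follow. ∎

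### B. Bounds on the height

We prove Lemma 2. For a gap of length one, the claims reduce to $m\le\ln2$, so we assume that all gaps are shorter.

#### 1. An identity and an endpoint inequality

Put $x=\cos2\pi\theta$, and let $\nu$ be the image of $\mu$ under this map. Then

$$
v(x):=m-\tfrac12[U(\theta)+U(-\theta)]=m-\tfrac12\int\ln(2|x-t|)\,d\nu(t)\ge0\qquad(|x|\le1).
$$

Given $p>0$ and $q\ge0$, put $S=\sinh^2p+\cosh^2q$. Let $J=[x_1,x_2]$ be the interval with

$$
|J|=2/S,\qquad1-x_2=|J|\sinh^2p,\qquad1+x_1=|J|\sinh^2q .
$$

Define $s(t)\ge0$ by $\operatorname{dist}(t,J)=|J|\sinh^2s(t)$, so that $s(1)=p$ and $s(-1)=q$. The arcsine measure $d\eta=dx/[\pi\sqrt{(x-x_1)(x_2-x)}]$ on $J$ has the classical potential

$$\int\ln|x-t|\,d\eta(x)=\ln(|J|/4)+2s(t).$$

Integrating $v$ against $\eta$ therefore gives

$$
m=-\tfrac12\ln S+\int s\,d\nu+\int v\,d\eta. \tag{9}
$$

Let $\psi=\coth s$ to the right of $J$, $\psi=\tanh s$ to the left, and $\psi=0$ on $J$. We claim that

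$$
v(x_2)=0\quad\Longrightarrow\quad\int\psi\,d\nu+\int\frac{|J|}{x_2-x}\,v\,d\eta\le1. \tag{10}
$$

Let $g$ be the Green function of the complement of $[x_1,x_2-\epsilon]$ in the Riemann sphere, extended by zero to the interval. Let $\eta_\epsilon$ be harmonic measure seen from $x_2$. The Poisson–Jensen formula reads

$$
\ln|x_2-t|=\int\ln|x-t|\,d\eta_\epsilon(x)+g(x_2,\infty)-g(x_2,t).
$$

Integrate against $\nu$ and use $v(x_2)=0$:

$$
\int g(x_2,t)\,d\nu(t)+2\int v\,d\eta_\epsilon=g(x_2,\infty). \tag{11}
$$

Here $g(x_2,\infty)\sim2\sqrt{\epsilon/|J|}$, and

$$
d\eta_\epsilon=\frac{\sqrt{\epsilon|J|}\;dx}{\pi(x_2-x)\sqrt{(x-x_1)(x_2-\epsilon-x)}},\qquad
g(x_2,t)=\ln\left|\frac{\Phi(x_2)\Phi(t)-1}{\Phi(t)-\Phi(x_2)}\right|\quad(t\notin J),
$$

where $\Phi$ is the Joukowski map of the domain onto the exterior of the unit disk. We have $\ln\Phi(x_2)=g(x_2,\infty)$. As $\epsilon\to0$, $\Phi(t)$ tends to $e^{2s(t)}$ on the right of $J$ and to $-e^{2s(t)}$ on the left. Hence $g(x_2,t)/g(x_2,\infty)\to\psi(t)$ for $t\notin J$.

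All terms in Eq. (11) are nonnegative. Dividing by $g(x_2,\infty)$ and applying Fatou's lemma proves Eq. (10).

To use it on a gap of length $w$, center the gap at $\theta=0$. Both endpoints have $U=m$, so $v(\cos\pi w)=0$. The condition $x_2=\cos\pi w$ is equivalent to

$$\sinh p/\cosh q=\tan(\pi w/2).$$

#### 2. One gap

Take $q=0$, so that $\tanh p=\sin(\pi w/2)$, and put $\kappa=p\tanh p$. Then $s\le\kappa\psi$ on $[-1,1]$, and $\kappa-\frac12\ln S=h(w)$.

If $w\ge w_0$, then $\kappa\ge1$. Since $|J|/(x_2-x)\ge1$ on $J$, Eqs. (9) and (10) give $m\le h(w)$. This is the first claim of (ii).

For arbitrary $w$, the integral of $m-U$ outside the gap $I$ is $\int v\sqrt{(x_2-x)/(1-x)}\,d\eta$. Subtracting it from Eq. (9),

$$
\int_I(m-U)\,d\theta=-\tfrac12\ln S+\int s\,d\nu+\int\left(1-\sqrt{\frac{x_2-x}{1-x}}\right)v\,d\eta .
$$

On $J$ we have $(x_2-x)/(1-x)\le|J|/2$, so

$$
1-\sqrt{\frac{x_2-x}{1-x}}\le\frac{1-x_2}{1-x}\le\tanh^2p\;\frac{|J|}{x_2-x}\le\kappa\,\frac{|J|}{x_2-x}.
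$$

Equation (10) now proves (i).

#### 3. Longest gap below the threshold

Let $1/2<w_1<w_0$. For $\kappa>1$, define $p,q>0$ by $p\tanh p=q\coth q=\kappa$. The ratio $\sinh p/\cosh q$ tends to $\tan(\pi w_0/2)$ as $\kappa\downarrow1$, and to one as $\kappa\to\infty$. Some $\kappa>1$ therefore gives $x_2=\cos\pi w_1$.

Both $s\tanh s$ and $s\coth s$ are increasing, so $s\le\kappa\psi$ on $[-1,1]$. Equations (9) and (10) yield

$$m\le\kappa-\tfrac12\ln S.$$

The right side tends to $h(w_0)$ as $\kappa\downarrow1$. To see that it is strictly decreasing, note that

$$
\frac{d\kappa}{dp}=\frac{\sinh^2p+\kappa}{\sinh p\cosh p},\qquad\frac{d\kappa}{dq}=\frac{\cosh^2q-\kappa}{\sinh q\cosh q}>0 .
$$

It follows that

$$
\frac12\frac{dS}{d\kappa}-S=(\kappa-1)\left[\frac{\cosh^2q}{\cosh^2q-\kappa}-\frac{\sinh^2p}{\sinh^2p+\kappa}\right]>0,
$$

because the first fraction exceeds one and the second is less than one. Hence $m<h(w_0)$.

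Finally, let $w_1\le1/2$. The compact set $\{U=m\}$ lies in no open half circle, so it carries a probability measure $\xi$ with $\int e^{2\pi i\theta}d\xi=0$. Then $\int|2\sin\pi(\theta-\phi)|^2d\xi(\theta)=2$ for every $\phi$. Jensen's inequality gives

$$m=\int U\,d\xi\le\tfrac12\ln2<h(w_0).$$

This proves (iii) and completes (ii). ∎

### C. Curves with one or two teeth

We prove Lemma 3. We use the following result on incomplete polynomials. It is due to Saff and Varga [12] and von Golitschek [13] for $x_1=-1$, and to He and Li [14] for $x_1>-1$; see also Ref. [9], Chap. VI.

> Let $-1\le x_1<x_2<1$, and put $a=\frac12\sqrt{(1-x_1)(1-x_2)}$ and $b=\frac12\sqrt{(1+x_1)(1+x_2)}$. Let $\varphi\in C[-1,1]$ be supported in the interior of $[x_1,x_2]$ relative to $[-1,1]$. Then $\varphi$ is the uniform limit on $[-1,1]$ of polynomials $Q_N$ of degree at most $N$ that vanish to order at least $(a-o(1))N$ at $1$ and $(b-o(1))N$ at $-1$.

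Take $J=[-\cos\pi w',\cos\pi w]$, with parameters $p,q,S$ as in Appendix B. Then $a=\sinh2p/(2S)$ and $b=\sinh2q/(2S)$. Define

$$
H(w,w')=ap+bq-\tfrac12\ln S. \tag{12}
$$

The function $T(\theta)=T_w(\theta)+T_{w'}(\theta-1/2)$ has $\|T\|^2<B$. Its distributional derivative makes $1+T'$ an even probability measure on $\{\cos2\pi\theta\in J\}$: Lebesgue measure on this set, plus atoms at its endpoints.

Approximate this measure weakly by probability densities $\varphi(\cos2\pi\theta)^2$, with $\varphi$ smooth and supported as in the quoted result. The primitives converge boundedly almost everywhere. We can therefore fix $\varphi$ so that

$$G(\theta)=\int_0^\theta[\varphi(\cos2\pi t)^2-1]\,dt$$

has $\|G\|^2<B$.

With $N=\lfloor n/2\rfloor$, let $F_n$ be $Q_N(\cos2\pi\theta)^2$ divided by its mean, and put $G_n=\int_0^\theta(F_n-1)$. Then $G_n$ is order-preserving and tends uniformly to $G$. Hence $G_n\in\mathcal P(n,B)$ for large $n$.

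The measure of $U_{F_n}$ has mass at least $a-o(1)$ at $0$ and at least $b-o(1)$ at $1/2$. Equation (9) and $v\ge0$ give $\max U_{F_n}\ge H-o(1)$. Since $\max F_n=O(1)$, Eq. (7) gives

$$\int_0^1\ln F_n\,d\theta\le-2n[H-o(1)].$$

If $w'=0$, choose $\varphi^2>1$ on $[-1,x_*)$ and $\varphi^2<1$ on $(x_*,1]$, with negative derivative at some $x_*<x_2$. This is done by moving each atom slightly inward, smoothing it, and spreading a small part of its mass over the remaining arc. Apply the quoted result to $\varphi'$ with degree $N-1$ and integrate from $x=1$, so that $Q_N\to\varphi$ in $C^1$. For large $n$, the function $F_n-1$ then has exactly two zeros per cycle, and $G_n$ is single-peaked.

It remains to expand $H$. Put $\alpha=\sin(\pi w/2)$ and $\beta=\cos(\pi w/2)$. Then $S=\cosh^2q/\beta^2$ and $\sinh p=(\alpha/\beta)\cosh q$, so

$$
H=\alpha^2p\coth p+\beta^2q\tanh q-\ln\cosh q+\ln\beta .
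$$

This is smooth and even in $q$, and $p=\operatorname{artanh}\alpha+\alpha q^2/2+O(q^4)$. Therefore

$$H=h(w)+\tfrac12\beta^2(1-\alpha\operatorname{artanh}\alpha)\,q^2+O(q^4).$$

Since $\beta\tanh q=\sin(\pi w'/2)$, Eq. (3) turns this into Eq. (4). ∎

### D. Bounds at finite bandwidth

We prove Theorem 1. Let $G$ have degree at most $n$. Put $\sigma=2\pi n$, $F=1+G'$, $u=\ln|2F|$ and $X=\sigma\|G\|$. Parseval's identity gives $\|G'\|\le X$. Write $u=u_+-u_-$ for the positive and negative parts.

The set $\{u<0\}$ is a finite union of proper arcs $I_j$, with lengths $\ell_j$ and left endpoints $\theta_j$ at which $u=0$. On these arcs $G'<-1/2$, so

$$
\sum\ell_j\le\min(1,4X^2),\qquad\sum\ell_j^3\le48\|G\|^2. \tag{13}
$$

Equations (7) and (8) give $0=u(\theta_j)\le(\Pi_r*u)(\theta_j)+\sigma r$. Also $u_+\le\ln2+|G'|$. Thus

$$
(\Pi_r*u_-)(\theta_j)\le\sigma r+\ln2+(\Pi_r*|G'|)(\theta_j).
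$$

Take $r=\ell_j$. For $\theta\in I_j$ we have $\Pi_r(\theta-\theta_j)\ge1/(2\pi r)$, and $\Pi_r(\theta_j-y)\le3\Pi_r(\theta-y)$ for every $y$. Let $M=\sup_r\Pi_r*|G'|$. Summing over $j$,

$$
\int_0^1u_-\le2\pi\sigma\sum\ell_j^2+2\pi\ln2\sum\ell_j+6\pi\int_{\cup I_j}M .
$$

The Hardy–Littlewood maximal theorem gives $\|M\|=O(X)$. By Eq. (13) and the Cauchy–Schwarz inequality, each of the three terms is $O(\min(X,X^2))$, with an absolute constant.

For every real $y$,

$$\min(-\ln|1+y|,\ln2)+y\le6\min(|y|,y^2).$$

Since $-\ln|F|=u_-+\min(-\ln|F|,\ln2)$ and $\int G'=0$, we conclude that $-\int\ln|F|\le K'\min(X,X^2)$ for an absolute $K'$. This proves the upper bound. For random intensities, use $\langle\min(X,X^2)\rangle\le\min(\langle X^2\rangle^{1/2},\langle X^2\rangle)$.

For the lower bound, first let $12n^2B\le1$. The curve $G=\sqrt{12B}\,\sin(2\pi n\theta)/(2\pi)$ belongs to $\mathcal P(n,B)$, and

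$$
-\Lambda_1[G]/\lambda=-\ln\frac{1+\sqrt{1-12n^2B}}{2}\ge3n^2B .
$$

Otherwise put $k=\lceil(12B)^{-1/2}\rceil\le n$ and $d=\lfloor n/k\rfloor\ge n\sqrt{12B}/4$. Let $G$ be the zero-mean curve of Eq. (2) with degree $d$. Then $G(k\theta)/k$ belongs to $\mathcal P(n,B)$ and has $-\Lambda_1/\lambda=\ln\binom{2d}{d}\ge d\ln2$. ∎
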